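# Computing Supply Function Equilibria Is PPAD-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supply function equilibrium (SFE) is a standard model of bidding in electricity markets, but no numerical method is known to find it efficiently in general. We show that the difficulty is intrinsic. We consider one good sold at a uniform price, linear demand with a scalar additive shock, and an unrestricted number of firms with publicly known capacities and convex piecewise quadratic costs, each maximizing expected profit. Finding an approximate equilibrium, with mixed strategies allowed, is PPAD-complete at inverse-polynomial accuracy. It remains PPAD-hard in markets that have an exact pure SFE. It is also NP-hard to distinguish markets with a pure SFE from markets with no approximate pure equilibrium. The hard markets have many firms and a specially chosen shock density, which is arbitrarily close to uniform, and their demand ranges from zero to beyond total capacity. We also give such markets with arbitrarily many pure equilibria.

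## 1 Introduction

A generator in a wholesale electricity market commits to a supply curve before it knows the demand. Klemperer and Meyer [19] introduced the equilibrium of this game, and Green and Newbery [13] brought it to the study of market power in electricity. Applications need the equilibrium of a market whose firms differ in costs and capacities, and this has to be computed.

Three questions have therefore accompanied the model: (1) whether an equilibrium exists; (2) whether it is unique; (3) how it can be found. An SFE is called *strong* if each supply function is optimal for every demand shock. Strong equilibria need not exist. The general notion is the Nash equilibrium in expected profit, also called a *weak* SFE, and this is the notion studied here.

Klemperer and Meyer proved existence for identical firms, and Anderson [1] proved it for a class of asymmetric duopolies. Holmberg [16, 17] obtained uniqueness from capacity constraints that bind with positive probability. Anderson and Hu [2] showed that an asymmetric market has at most one strong SFE in which demand ranges from very low levels up to the capacities of all firms but one.

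On the computational side, Baldick and Hogan [4] iterated best responses, Holmberg [18] applied shooting to the first order conditions, and Anderson and Hu [2] solved an auxiliary nonlinear program. Yu and Campos-Náñez [24] represented supply functions by splines. For two firms with constant marginal costs they reduced the problem to least squares and a line search. They observed that this reduction fails with more firms, and returned to a nonconvex program. Their paper is our starting point. We ask whether any method, with splines or otherwise, can be efficient in the general case.

The class PPAD captures the difficulty of finding a Nash equilibrium of a finite game [8], and its complete problems are believed to have no polynomial-time algorithm. The closest hardness results that we know concern Cournot networks [14], Bertrand networks [15], and first-price auctions with subjective priors [12]. In each of them the input says who interacts with whom. A supply function market has no such structure. There is one price and one random number, and a firm sees its rivals only through the sum of their offers. Moreover, when convex costs depend only on total output, even network Cournot equilibria with concave polynomial demand can be approximated in polynomial time [14].

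We prove that the SFE problem is nevertheless as hard as the general Nash problem.

- Finding an $\varepsilon$-equilibrium, possibly mixed, is PPAD-complete when $1/\varepsilon$ and the magnitudes of the data are polynomially bounded. Hardness holds in markets that have an exact pure SFE (Theorem 1).
- Deciding whether a pure SFE exists is NP-hard (Theorem 2).

Both results hold with linear demand, convex piecewise quadratic costs and a nearly uniform density. The number of firms and the density are part of the input. We make no claim about the narrower problem of finding a strong SFE when there is one.

Section 2 writes profit as an integral over the units offered. Section 3 solves the competition among firms that bid near a common price. Section 4 builds a market from an arbitrary directed graph and analyzes all its approximate equilibria. Section 5 proves the two theorems, and Section 6 gives examples.

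## 2 Evaluating Supply Functions Unit by Unit

There are $m$ firms. Firm $i$ has capacity $Cap_i$ and a convex, non-decreasing, piecewise quadratic cost $C_i$, with $C_i(0)=0$ and marginal cost $c_i=C_i'$. Demand at price $p$ is $t-\kappa p$, where $\kappa>0$. The shock $t$ has a density $f$ that is continuous, positive and piecewise linear on $[0,T]$, and zero elsewhere. No price above $T/\kappa$ can clear the market. We assume $c_i\le T/\kappa$ and put $\bar p=T/\kappa+1$.

An *offer* is a continuous non-decreasing function $s_i$ on $[0,\bar p]$ with $s_i(0)=0$ and $s_i(\bar p)=Cap_i$. A firm can withhold output by offering it above $T/\kappa$. The price $P$ solves $\sum_i s_i(P)=t-\kappa P$, and firm $i$ earns $Ps_i(P)-C_i(s_i(P))$.

An *$\varepsilon$-equilibrium* is a profile of independent random offers in which no firm can raise its expected profit by more than $\varepsilon$ with any other offer. It is *pure* if the offers are deterministic. Exact equilibria may have jumps [2]. By a *pure SFE* we therefore mean an exact pure Nash equilibrium among all non-decreasing supply functions, with simultaneous jumps rationed pro rata.

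The *bid* for unit $q$ is the lowest price at which $s_i$ reaches $q$. Let $R(p)=\kappa p+\sum_{j\ne i}s_j(p)$. Its inverse $\rho$ is Lipschitz. Define
$$
\begin{aligned}
V_i(q,p)&=\mathbb E\int_{q+R(p)}^\infty\big[\rho(t-q)-c_i(q)-q\rho'(t-q)\big]f(t)\,dt\\
&=\mathbb E\int_p^{\bar p}f(q+R(x))\big[(x-c_i(q))\,dR(x)-q\,dx\big].
\end{aligned}\tag{2.1}
$$
A *schedule* is any non-decreasing map $p:[0,Cap_i]\to[0,\bar p]$, and its *value* is $\int V_i(q,p(q))\,dq$. This is a form of the line integral of Anderson and Philpott [3].

**Proposition 1.**

(a) *The expected profit of an offer is the value of its bids. No schedule has a value above the supremum of these profits.*

(b) *$V_i(q,\cdot)$ is non-decreasing below the interval $[c_i(q),c_i(q)+q/\kappa]$ and non-increasing above it. Where $f(q+R)\ge f_0$, it changes at a rate of at least $f_0\kappa$ times the distance to this interval.*

(c) *Let $p\ge c_i$ be a schedule and let $\tau$ divide $\bar p$. Some linear spline offer with knots at the multiples of $\tau$ bids almost every $q$ in $[p(q)-2\tau,\max(p(q),\tau)]$. It earns at least the value of $p$ minus $2\tau\,Cap_i(1+Cap_i\max f)$.*

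(d) *If every offer changes uniformly by at most $\delta$, the price changes by at most $m\delta/\kappa$ and each output by at most $m\delta$.*

*Proof.* (a) A firm that sells $q(t)$ receives the price $\rho(t-q(t))$, so its profit is
$$
\int_0^{q(t)}\big[\rho(t-q)-c_i(q)-q\rho'(t-q)\big]\,dq. \tag{2.2}
$$
A unit $q$ bid at $p$ is sold when $t\ge q+R(p)$. Fubini's theorem gives the first claim. Every schedule is a pointwise limit of strictly increasing schedules, which are the bids of offers, and $V_i(q,\cdot)$ is continuous. This gives the second claim.

(b) This follows from (2.1) and $dR\ge\kappa\,dx$.

(c) At the knot $j\tau$, $j\ge1$, offer the quantity that $p$ bids at or below $(j+1)\tau$. The bids then lie in the stated range. Since $\int f(q+R)\,dR\le1$, lowering a bid $p(q)\ge c_i(q)$ by at most $2\tau$ loses at most $2\tau(1+q\max f)$. Raising a bid to at most $\tau$ loses at most $\tau$.

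(d) Suppose that the price does not fall, the other case being symmetric. Then no output falls by more than $\delta$, while total output plus $\kappa P$ remains equal to $t$. ∎

We next connect exact and approximate equilibria. The argument follows the undercutting and limiting arguments of Reny [21] and Simon and Zame [23]. Convergence of supply functions means convergence at the continuity points of the limit.

**Proposition 2.**

(a) *A market with a pure SFE has a pure $\varepsilon$-equilibrium for every $\varepsilon>0$.*

(b) *Let pure $\varepsilon$-equilibria converge to $s$ along a sequence $\varepsilon\to0$. Suppose that almost every unit $q$ in a jump of $s_i$ at a price $p$ has either $c_i(q)<p$ or $c_i(q)=p=0$. Then $s$ is a pure SFE.*

*Proof.* Fix the rivals' functions, possibly with jumps. Let $\Pi_i^*$ be the supremum of firm $i$'s profit over continuous offers. The inverse $\rho$ is still Lipschitz, so (2.2) holds for any supply function and any division of ties.

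A unit bid at $p$ is sold if $t>q+R(p^+)$ and unsold if $t<q+R(p^-)$. If it is sold in between, it contributes $p-c_i(q)$. Its expected contribution thus lies between $V_i(q,p^-)$ and $V_i(q,p^+)$, defined by the first line of (2.1). Both are at most $V_i(q,\hat p^-)$, where $\hat p=\max(p,c_i(q))$. The strictly increasing schedules $(\hat p(q)-2\delta)_++\delta q/Cap_i$ approach this bound as $\delta\to0$. Hence no function and no division of ties earns more than $\Pi_i^*$. To earn $\Pi_i^*$, almost every unit with $c_i(q)<p$ must have priority in almost every tie.

Under continuous offers, prices and outputs are uniformly Lipschitz in $t$. If the offers converge, a subsequence of the outcomes converges to a clearing outcome of the limit, with some division of ties. Apply this first with a fixed offer for firm $i$, and then with its nearly best replies. It follows that $\Pi_i^*$ converges to its value at the limit.

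For (a), replace $s_i(p)$ by its average over $[p-\delta,p]$, with $s_i=0$ below zero, and complete it to an offer above $T/\kappa$. As $\delta\to0$ the outcomes converge to the pro rata outcome, so all gains from deviation tend to zero.

For (b), the limiting outcome gives every firm $\Pi_i^*$. Two firms cannot both have priority, so ties at positive prices have probability zero. Ties at price zero yield zero profit however they are divided. Thus every firm also earns $\Pi_i^*$ under pro rata rationing. ∎

## 3 Competition at a Price Level with Capacity Constraints

Our markets will have a list of attractive price levels. Near each level, firms undercut one another, and we cannot prescribe the shapes of their offers. We show that the best payoff for a unit depends only on the quantities brought to that level. The formula resembles the known payoffs in all-pay auctions [5] and Bertrand–Edgeworth games [9]. We need a version that tolerates errors. A subscript $-i$ denotes a sum over $j\ne i$.

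**Proposition 3.** *Let $H$ be continuous on a compact interval. Let $\sigma_1,\dots,\sigma_n$ be continuous and non-decreasing there, with $\sigma_i$ rising from $0$ to $\mu_i$. Put $\lambda_i=\max(-H-\sigma_{-i})$. If $\delta>0$ and*
$$\int(\lambda_i+H+\sigma_{-i})\,d\sigma_i\le\delta^2\quad\text{for all }i,$$
*then every $\lambda_i$ is within $(2n+4)\delta$ of*
$$\lambda^0=-\min H-\sum_j\mu_j+\max_j\mu_j .$$

*Proof.* Call a point good for $i$ if $-H-\sigma_{-i}\ge\lambda_i-\delta$ there. Every set of $d\sigma_i$-measure $2\delta$ contains a good point.

Let $\lambda=\max(-H-\sum_j\sigma_j)$, so that $\lambda\le\lambda_i$. If $\mu_i\le2\delta$, then $\lambda_i\le\lambda+2\delta$. Otherwise there is a good point with $\sigma_i\le2\delta$. In both cases $\lambda_i\le\lambda+3\delta$. Evaluating the payoff of the firm with the largest $\mu_j$ at a minimizer of $H$ now gives $\lambda\ge\lambda^0-3\delta$.

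If every $\mu_j\le2\delta$, then $\lambda\le-\min H\le\lambda^0+2n\delta$. Otherwise take the first point at which $\sigma_j\ge\mu_j-2\delta$ for all $j$. Equality holds for some $i$, which has a good point at or beyond it. Therefore
$$\lambda\le\lambda_i\le-\min H-\mu_{-i}+(2n+1)\delta\le\lambda^0+(2n+1)\delta.\qquad∎$$

Now let firm $i$ bring a quantity $\mu_{ik}$ to level $k$. A unit at level $k$ is also displaced by the rivals' units at lower levels. Its total loss from competition is
$$
F_{ik}(\mu)=\sum_{j\ne i}\sum_{l<k}\mu_{jl}+\sum_j\mu_{jk}-\max_j\mu_{jk}. \tag{3.1}
$$

**Proposition 4.** *If $\sum_k\mu_{ik}=\sum_k\mu'_{ik}$ for all $i$, then $\langle F(\mu)-F(\mu'),\mu-\mu'\rangle\ge0$.*

*Proof.* Put $d=\mu-\mu'$, $\Delta_k=\sum_id_{ik}$ and $e_k=\max_j\mu_{jk}-\max_j\mu'_{jk}$. The rows of $d$ sum to zero, so the first term of (3.1) contributes $-\sum_k\sum_{i<j}d_{ik}d_{jk}$. Since $|e_k|\le\max_i|d_{ik}|$, the inner product equals
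$$\sum_k\Big(\tfrac12\Delta_k^2+\tfrac12\sum_id_{ik}^2-\Delta_ke_k\Big)\ge\tfrac12\sum_k(\Delta_k-e_k)^2.\qquad∎$$

## 4 A Market for Every Directed Graph

Each node of the graph receives three price levels. An arc is represented by firms that are nearly indifferent between a level of its tail and a level of its head.

There is an obstacle to this plan. In our market, costs alone make the payoffs of two firms differ by a quadratic function of the level. Their pairs of best levels could then never interleave, and most graphs could not be represented. We overcome this by using the fact that a firm is not displaced by its own supply. Each firm receives additional blocks of capacity that it bids at lower levels. These blocks alter its payoff relative to its rivals, and Proposition 4 keeps them in place in every approximate equilibrium.

### 4.1 The Construction

Let $G$ be a directed graph on the nodes $1,\dots,N$. By adding nodes, assume that the last two are isolated. Some other nodes without outgoing arcs may be designated as *monitors*. These are needed only for Theorem 2. Let $r$ be the number of arcs plus two, and put
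$$K=3N,\quad \Gamma=2000rN,\quad A=50K\Gamma,\quad B=60K^2r\Gamma,\quad \Lambda=10BrNL.$$
Here $L$ is a sufficiently high fixed power of $N$. We then take $1/\eta$ to be a sufficiently high fixed power of $L$.

We use three kinds of error term:

- $O(\cdot)$ hides a factor polynomial in $N$ and $L$ and independent of $\eta$.
- $o(1)$ means $O(\eta^c)$ for some fixed $c>0$.
- $\omega$ is a quantity bounded in absolute value by $1/L$ times a polynomial in $N$ that does not depend on $L$.

The choices above make every $o(1)$ smaller than $1/L$, and every $\omega$ smaller than $L^{-1/2}/2$. Set
$$\kappa=\eta^2,\qquad p_0=\eta^{-4},\qquad T=2\eta^{-4},\qquad \varepsilon_0=\eta^{20}.$$
We write prices as $p=p_0+\xi$. The *levels* are $\xi=1,\dots,K$.

**Large firms.** Each large firm has a *home* level, an *away* level, a threshold $\theta$ and a *swing size*.

| Kind | Number | Home | Away | $\theta$ | Swing size |
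|---|---|---|---|---|---|
| Arc $(u,v)$ | $L$, indexed by $l=1,\dots,L$ | $3u-1$ | $3v$ | $0.45+l/(10L)$ | $1/L$ |
| Link $v<N$ | $rL$ | $3v-2$ | $3v+1$ | $0$ | $1/L$ |
| Link $v<N$ | $rL$ | $3v+1$ | $3v-2$ | $0$ | $1/L$ |
| Switch of monitor $v$ | $1$ | $3v-1$ | $3v$ | $1/2$ | $1/4$ |

Consider a large firm whose two levels, in increasing order, are $a<b$. Put
$$D(k)=(k-a)(k-b)^2,\quad \alpha_0=\Lambda(b^2+2ab),\quad \beta=\Lambda(3K-a-2b),\quad Q=\frac1{2\eta\beta}.$$
Its first $Q$ units, the *base*, cost nothing. Its remaining units $q=Q+\eta y$ are *flexible*, and we measure them in the variable $y$. They form the following blocks, in this order.

- For $l=1,\dots,a-1$, *fixed block* $l$ has size $\Lambda[D(l+1)-D(l)+2(a-l)-1]$. On it, $\alpha(y)=\alpha_0+2\Lambda(a-l)$.
- The *swing block* starts at some $y_0$ and has the size in the table. On it, $\alpha(y)=\alpha_0-\theta/(\text{away}-\text{home})-A(y-y_0)$. For a switch the last term is omitted.

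Every fixed block has size at least $\Lambda$, because $D$ increases up to $a$. The marginal cost of a flexible unit is $c(q)=p_0-Q[1+\eta(\alpha(y)+5\beta/8)]$. It is non-decreasing and exceeds $p_0/2$, and
$$
\frac{p-c(q)}Q=1+\eta g(\xi),\qquad g(\xi)=\alpha(y)+\beta\big(2\xi+\tfrac58\big). \tag{4.1}
$$

The *proper* level of fixed block $l$ is $l$. The proper levels of the swing block are $a$ and $b$. In the *reference position*, each fixed block is at its proper level and each swing block is at home. Let $\mu^*_{ik}$ be the resulting quantities, and define
$$
S_k^*=\sum_i\sum_{l\le k}\mu^*_{il},\qquad h_k=\Lambda(k^3-3Kk^2)-S_k^*+\max_j\mu^*_{jk}+\text{const},
$$
with the constant chosen so that $h_1=0$.

**Small firms.** Let $\Phi^*(\xi)$ be the right-continuous staircase that starts at zero and has the following steps. For each $k<K$ it rises by $1/2$ at $k$, by $1/4$ at $k+\frac14$, and by $\frac14+\eta(h_{k+1}-h_k)$ at $k+\frac12$. At $K$ it rises by $\eta^{-4}$. Thus $\Phi^*(k^-)=k-1+\eta h_k$.

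Divide each step among firms of capacity at most $\eta^4$, using $O(\eta^{-8})$ firms in all. A firm belonging to the step at $\xi$ has marginal cost $p_0+\xi+q$. These firms are strategic, like the large ones.

**The density.** Let $\chi$ be the odd function equal to $x$ on $[0,3r]$, to $6r-x$ on $[3r,6r]$, and to zero beyond. Put
$$\gamma_{3v-2}=1,\qquad \gamma_{3v-1}=1/L,\qquad \gamma_{3v}=-\Gamma,$$
$$t_k=\kappa p_0+\sum_iQ_i+\Phi^*(k+\tfrac14)+\eta S_k^*,$$
and on $[0,T]$ define
$$f=\frac{1+\varphi}{T},\qquad \varphi(t)=-4\eta\sum_{k<K}\gamma_k\,\chi\Big(\frac{t-t_k}\eta\Big).$$
Then $\int\varphi=0$, $|\varphi|\le12r\Gamma\eta$ and $|\varphi'|\le4\Gamma$. The support of $\varphi$ has length $O(\eta)$.

Total capacity plus $\kappa(p_0+K+1)$ is less than $T$. Hence $f(q+R(p))\ge1/(2T)$ at all prices up to $p_0+K+1$, whatever the offers. The market can be written down in time polynomial in $N$.

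### 4.2 Properties of Approximate Equilibria

*Cell* $k$ is the interval $k-\frac12\le\xi\le k+\frac12$, with the first and last cells extended to the ends of the price range. Given a profile, let $k_i(y)$ be the random cell in which large firm $i$ bids its flexible unit $y$. Let $\mu_{ik}$ be its expected flexible quantity in cell $k$, and put $S_i(\xi)=(s_i(p_0+\xi)-Q_i)_+/\eta$. Define
$$
\begin{aligned}
J_{ij}(y)&=-\gamma_j\,\mathbb E\,\chi\big(y+S_{-i}(j+\tfrac12)-S_j^*\big),\\
W_i(y,k)&=-h_k-F_{ik}(\mu)-\alpha_i(y)k-\beta_ik^2+\sum_{j<k}J_{ij}(y).
\end{aligned}\tag{4.2}
$$
We first show that choosing an offer amounts to choosing cells with payoffs $W_i$.

**Proposition 5.** *In an $\varepsilon_0$-equilibrium, every large firm $i$ and every non-decreasing assignment $k'(y)$ satisfy*
$$
\mathbb E\int\big[W_i(y,k'(y))-W_i(y,k_i(y))\big]\,dy\le o(1). \tag{4.3}
$$
*Up to a constant depending on $i$ and $y$, the maximum of $TV_i(Q_i+\eta y,\cdot)/(\eta Q_i)$ over cell $k$ is $W_i(y,k)+o(1)$. It is attained only within $o(1)$ of level $k$.*

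*Proof. Step 1: small firms and bases.* Let a small firm move each bid to the nearest point of the interval that starts at its step and has length $2\eta^2$. By Proposition 1(b), no unit loses. A unit bid more than $3\eta^2$ from the step gains at least $\eta^{10}/8$. The expected quantity of such units is therefore at most $8\eta^{10}$ per firm.

Similarly, a large firm loses nothing by lowering its base bids to at most $Q/\kappa$. It gains at least $\eta^6/8$ on each base unit bid above $\eta^{-3}$. Consequently,
$$
\begin{gathered}
\text{the expected quantity bid by small firms more than }3\eta^2\text{ from their steps,}\\
\text{or bid from bases above }\eta^{-3},\text{ is }O(\eta^2).
\end{gathered}\tag{4.4}
$$

Let $\Phi(\xi)$ be the expected supply of the small firms, and put $H_0(\xi)=(\Phi(\xi)-\xi+1)/\eta$. By (4.4), $\Phi(\xi)$ lies between $\Phi^*(\xi-4\eta^2)$ and $\Phi^*(\xi+4\eta^2)$, up to $O(\eta^2)$. On the part of cell $k$ inside $[0,K+\frac14]$, the definition of the staircase gives
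$$
\min H_0=h_k+O(\eta),\qquad H_0(\xi)\ge\frac{|\xi-k|}{2\eta}-O(1). \tag{4.5}
$$
Define the continuous function $H$ to be $\min(H_0,\eta^{-1/2})$ on $[0,K+\frac14]$ and $\eta^{-1/2}$ elsewhere.

*Step 2: the payoff of a flexible unit.* Fix $i$ and $q=Q+\eta y$, and write $\bar S=\mathbb ES$. Let $w(\xi)$ be $TV_i(q,p_0+\xi)/(\eta Q)$ plus a constant to be chosen. We regard $R$ as a function of $\xi$. On $[0,K+\frac14]$, equations (2.1) and (4.1) give
$$w(\xi)-w(0)=\frac1\eta\,\mathbb E\int_0^\xi(1+\varphi(q+R))\Big[\frac qQ\,dx-(1+\eta g(x))\,dR(x)\Big].$$
Here $q/Q=1+O(\eta^2)$ and $\int|\varphi(q+R)|\,dR=O(\eta^2)$. Using (4.4), we obtain
$$
w(\xi)=\text{const}-H_0(\xi)-\bar S_{-i}(\xi)-\int_0^\xi g\,d\Phi+\frac1\eta\,\mathbb E\int_0^\xi\varphi(q+R)\,dx+O(\eta). \tag{4.6}
$$

Suppose that $\xi$ is in cell $k$ and $H_0(\xi)\le2\eta^{-1/2}$. Then $\xi=k+O(\sqrt\eta)$ and $\Phi(\xi)=k-1+O(\sqrt\eta)$. Integration by parts yields
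$$\int_0^\xi g\,d\Phi=\int_{[0,k)}g\,d\Phi^*+O(\sqrt\eta)=\alpha(y)(k-1)+\beta(k^2-1)+O(\sqrt\eta).$$
The last equality holds because the steps in $[j,j+1)$ have total size $1+O(\eta)$ and mean position $j+\frac3{16}+O(\eta)$. Put
$$\tilde J_j=\frac1\eta\,\mathbb E\int_j^{j+1}\varphi(q+R)\,dx,\qquad e(y,k)=-\alpha(y)k-\beta k^2+\sum_{1\le j<k}\tilde J_j.$$
With a suitable constant, we claim that throughout cell $k$,
$$
w(\xi)\le-H(\xi)-\bar S_{-i}(\xi)+e(y,k)+O(\sqrt\eta), \tag{4.7}
$$
with equality up to $O(\sqrt\eta)$ wherever $H<\eta^{-1/2}$.

We have proved this where $H_0\le2\eta^{-1/2}$. Everywhere else the right side is $-\eta^{-1/2}+O(1)$, and there are three cases.

- At the remaining points of $[0,K+\frac14]$, equation (4.6) gives $w=-H_0+O(1+\eta H_0)\le-\frac34H_0$.
- For $\xi<0$, Proposition 1(b) lets us restrict attention to prices $p\ge c(q)$. There $p-c(q)\le2Q$ and $\kappa(p-c(q))\le q$. By (4.4), rivals offer an expected quantity $O(\eta)$ between $c(q)$ and $p_0$. Thus (2.1) gives $w(\xi)\le w(0)+O(1)=-1/\eta+O(1)$.
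- For $\xi>K+\frac14$, the function $w$ rises at rate $O(1/\eta)$ at most, and does not rise beyond $\xi=q/\kappa=O(\eta^{-3})$. Since $w(K+\frac14)\le-\eta^{-5}/2$, it stays below $-1/\eta$.

This proves the claim.

*Step 3: competition within cells.* Let $\lambda_{ik}$ be the maximum of $-H-\bar S_{-i}$ over cell $k$, attained at $\xi_{ik}$. At this point $H=O(1)$, so $\xi_{ik}=k+O(\eta)$.

The firm can bid each unit $y$ at $\xi_{i,k'(y)}$, while lowering its base bids to at most $Q/\kappa$. This schedule gains at most $\varepsilon_0$, and $T\varepsilon_0/(\eta^2Q)=O(\sqrt\eta)$. By (4.7),
$$
\begin{aligned}
&\mathbb E\int\big[\lambda_{i,k'(y)}+e(y,k'(y))-\lambda_{i,k_i(y)}-e(y,k_i(y))\big]\,dy\\
&\qquad+\sum_k\int_{\text{cell }k}(\lambda_{ik}+H+\bar S_{-i})\,d\bar S_i\le O(\sqrt\eta).
\end{aligned}\tag{4.8}
$$
The assignment $k'$ may depend on the firm's own random offer. Taking $k'=k_i$ shows that the non-negative sum in the second line is $O(\sqrt\eta)$. Apply Proposition 3 to the expected offers in each cell. With (4.5), it gives
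$$\lambda_{ik}=-h_k-F_{ik}(\mu)+O(\eta^{1/4}).$$
The same bound shows that the expected flexible quantity bid where $H=\eta^{-1/2}$ is $O(\eta)$.

*Step 4: the effect of the density.* Discard the points within $4\eta^2$ of a step, which changes $\tilde J_j$ by $O(\eta^2)$. At the remaining points of $(j+\frac14,j+\frac12)$,
$$q+R(x)=t_j+\eta\big(y+S_{-i}(j+\tfrac12)-S_j^*\big)$$
up to an error of expected absolute value $O(\eta^2)$. This follows from (4.4) and the last sentence of Step 3. At the other remaining points of $(j,j+1)$, the number $q+R(x)$ is at least $1/5$ from every $t_k$, except with probability $O(\eta^2)$. Hence $\tilde J_j=J_{ij}(y)+O(\eta)$.

We now have $\lambda_{ik}+e(y,k)=W_i(y,k)+o(1)$. The proposition follows from (4.7) and (4.8). ∎

A flexible unit is *misplaced* if its cell is not one of its proper levels. The displacement from the reference position is described by
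$$X_k=\sum_i\sum_{l\le k}(\mu_{il}-\mu_{il}^*),\qquad U_k=-X_k-\sum_{j<k}\gamma_jX_j.$$
For a monitor $v$, let $z_v$ be the expected swing quantity that its switch bids away. Put $z_v=0$ at other nodes.

**Proposition 6.** *The following hold in an $\varepsilon_0$-equilibrium.*

(a) *The total expected misplaced quantity is at most $1/L$, and $|X_k|\le2r$. For every flexible unit, $W_i$ is larger by at least $1$ at each proper level than at each other level.*

(b) *For every swing unit of an arc or link firm,*
$$W_i(y,\mathrm{home})-W_i(y,\mathrm{away})=U_{\mathrm{home}}-U_{\mathrm{away}}-\theta+\omega.$$
*For the switch of $v$, the right side has the additional term $z_v-\frac14$.*

(c) *An arc or link firm with $U_{\mathrm{home}}-U_{\mathrm{away}}-\theta>L^{-1/2}$ bids all but an expected $o(1)$ of its swing block at home. If this difference is below $-L^{-1/2}$, it bids all but an expected $o(1)$ away.*

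*Proof.* (a) Let $W_i^*$ be (4.2) with $F(\mu^*)$ in place of $F(\mu)$. By the definition of $h_k$,
$$-h_k-F_{ik}(\mu^*)-\alpha_0k-\beta k^2=\text{const}-\Lambda D(k)+\sum_{l<k}\mu^*_{il}.$$
The sizes of the fixed blocks telescope. Leaving out the swing block, the right side is a constant minus $\Lambda\tilde D(k)$, where
$$\tilde D(k)=\begin{cases}(a-k)^2,&k\le a,\\ (k-a)(k-b)^2,&k\ge a.\end{cases}$$
This function vanishes at $a$ and $b$ and is at least $1$ at all other levels.

For fixed block $l$, its value of $\alpha$ changes $\tilde D(k)$, up to a constant, into
$$\tilde D(k)+2(a-l)(k-a)+(a-l)^2.$$
This equals $(k-l)^2$ for $k\le a$ and is at least $1$ for $k>a$. For each unit, the remaining terms of $W_i^*$ total at most $1+K(1+A)+3r\Gamma K\le B$ in absolute value.

Take $k'$ in (4.3) to be the reference position, and sum over the large firms. This gives
$$\sum_i\mathbb E\int\big[W_i^*(y,k'(y))-W_i^*(y,k_i(y))\big]\,dy+\langle F(\mu)-F(\mu^*),\mu-\mu^*\rangle\le o(1).$$
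The inner product is non-negative by Proposition 4. The integrand is at least $\Lambda-2B$ on misplaced units. It is zero on properly placed fixed units and at least $-2B$ on properly placed swing units. All swing blocks together have size at most $3rN$. The expected misplaced quantity is therefore at most
$$\frac{6BrN+1}{\Lambda-2B}\le\frac1L.$$

Properly placed arc units contribute at most $r-2$ to $|X_k|$. Link units contribute at most $r$, and switch units at most $1/4$. Thus $|X_k|\le2r$ and $|F_{ik}(\mu)-F_{ik}(\mu^*)|\le B$. Each proper level beats each other level by at least $\Lambda-4B\ge1$.

(b) For arc and link firms, each $\mu_{ik}$ and each partial sum differs from its reference value by at most $2/L$. A switch never has the largest quantity at its two levels, because a later link has fixed blocks there. So $\max_j\mu_{jk}$ also changes by at most $2/L$, and
$$F_{ik}(\mu)-F_{ik}(\mu^*)=X_k-\sum_{l<k}(\mu_{il}-\mu_{il}^*)+\omega.$$

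For a swing unit and $a\le j<b$, the argument of $\chi$ in (4.2) lies in $[-3r,3r]$, up to the realized misplaced quantity. Its expectation differs from $X_j$ by at most the swing size plus $1/L$. For a switch, the only such $j$ has $\gamma_j=1/L$. In all cases, $J_{ij}(y)=-\gamma_jX_j+\omega$.

Substitute these estimates in (4.2) and use $\tilde D(a)=\tilde D(b)$. The only further term is the firm's own swing quantity at $a$, which favors $b$. This is $\omega$ for arc and link firms, and $\frac14-z_v+\omega$ for a switch.

(c) In (4.3), assign the fixed blocks to their proper levels and the swing block to its better level. No unit loses. Every swing unit not already at that level gains at least $L^{-1/2}/2$. ∎

We can now read a solution of a problem on $G$ from the offers. Let $z_{uv}$ be the total expected swing quantity that the firms of arc $(u,v)$ bid away. Define
$$I_v=\sum_{u\to v}z_{uv},\qquad \psi(I)=\min\{1,\max\{0,10(0.55-I)\}\},\qquad x_v=\psi(I_v).$$

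**Proposition 7.** *In an $\varepsilon_0$-equilibrium, every node satisfies*
$$\Big|I_v-\sum_{u\to v}x_u\Big|\le0.04.$$
*If the equilibrium is pure, every monitor $v$ has $I_v\le0.26$ or $I_v\ge0.74$.*

*Proof.* We have $U_k-U_{k+1}=X_{k+1}-(1-\gamma_k)X_k$ and $X_{3v}-X_{3v-1}=I_v+z_v+\omega$. Hence
$$
\begin{aligned}
U_{3v-1}-U_{3v}&=I_v+z_v+\omega,\\
U_{3v-2}-U_{3v}&=X_{3v}+\omega,\\
U_{3v-2}-U_{3v+1}&=X_{3v+1}-\Gamma X_{3v}+\omega\qquad(v<N).
\end{aligned}\tag{4.9}
$$

Suppose that $X_{3v}>3r/\Gamma$ for some $v<N$. The last line is then below $-r+\omega$. By Proposition 6(c), the firms of link $v$ bid almost all their swing blocks at the upper level. They contribute $-r+o(1)$ to $X_{3v}$, while the arcs contribute at most $r-2$. This contradicts $X_{3v}>0$. The opposite sign is treated in the same way, and $X_{3N}=0$. Thus $|X_{3v}|\le3r/\Gamma$ for all $v$.

This bound shows in turn that no link has almost all its swing quantity at one level. So $|U_{3v-2}-U_{3v+1}|\le L^{-1/2}$. The tail of an arc is not a monitor, and (4.9) now gives
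$$
|U_{3u-1}-U_{3v}-I_u|\le7r/\Gamma\quad\text{for every arc }(u,v). \tag{4.10}
$$
The thresholds of the $L$ firms of this arc are evenly spaced between $0.45$ and $0.55$. Proposition 6(c) therefore yields
$$|z_{uv}-\psi(I_u)|\le80r/\Gamma=0.04/N.$$
Summing over $u$ proves the first claim.

Suppose that the profile is pure, and consider the switch of $v$. By Proposition 6(b) and (4.9), the advantage of home over away for its swing unit $y$ is
$$
\Delta(y)=I_v+2z_v-\tfrac34+\omega. \tag{4.11}
$$
The relevant argument of $\chi$ is deterministic and lies in $[-3r,3r]$. By (4.2), $\Delta$ is therefore affine in $y$, with slope exactly $1/L$.

Move each misplaced unit to its nearest proper level, which only increases $W_i$. The last $z=z_v+\omega$ swing units are then away, and the others are at home. If $\Delta\ge0$ at the dividing point, putting the whole block at home gains at least $z^2/(2L)$. Otherwise, putting it all away gains at least $(\frac14-z)^2/(2L)$. By (4.3), $z$ is within $o(1)$ of $0$ or $\frac14$.

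In either case, moving the whole block to the other level gains at most $o(1)$. Equation (4.11) gives $I_v\ge\frac34-|\omega|$ in the first case and $I_v\le\frac14+|\omega|$ in the second. ∎

### 4.3 Existence of Pure Equilibria

A *kernel* of a directed graph is a vector $x$ of zeros and ones such that $x_v=1$ exactly when no predecessor $u$ of $v$ has $x_u=1$.

**Proposition 8.** *Suppose that either (i) there are no monitors, or (ii) a kernel $x$ of the graph without its monitors is given. Then the market has a pure SFE. For every $\varepsilon>0$, it also has a pure $\varepsilon$-equilibrium in rational linear splines of size polynomial in $N$ and $1/\varepsilon$. In case (ii), the SFE can be chosen so that the swing blocks of arc $(u,v)$ are away if $x_u=1$ and at home otherwise.*

*Proof.* We find an equilibrium of a restricted game and then show that the restrictions do not matter.

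In case (i), *allow* every block its proper levels. In case (ii), allow the swing block of an arc firm only the level prescribed in the statement. Allow the swing block of the switch of $v$ only its away level if $\sum_{u\to v}x_u=0$, and only its home level otherwise. All other blocks keep their proper levels.

Choose a mesh $\tau\le\eta^2$ for which the loss in Proposition 1(c) is at most $\min(\varepsilon,\varepsilon_0)/2$. Restrict the firms to linear splines on this mesh whose bids satisfy the following conditions almost everywhere.

- A small firm bids $q$ in $[c(q)-2\tau,\,c(q)+q/\kappa]$.
- Base units are bid in $[0,Q/\kappa]$.
- Flexible units are bid within $1/8$ of an allowed level.

These conditions impose pointwise bounds on the offer. For a block with two allowed levels, they also make the offer constant on $a+\frac18\le\xi\le b-\frac18$. The strategy sets are thus nonempty, compact and convex, and profits are continuous.

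We check concavity. By (2.1), profit equals
$$\int\!\!\int_0^{s(p)}Z(q,p)\,dq\,dp,\qquad Z(q,p)=f(q+R(p))\big[(p-c(q))R'(p)-q\big].$$
For a small firm, at prices within $3\eta^2$ of its step,
$$\partial_qZ\le f\cdot\big[8\Gamma(4\eta^2R'+\eta^4)-R'-1\big]<0.$$
At the prices allowed for base units, and within $1/8$ of any level, $q+R$ avoids the support of $\varphi$. There $Z$ is non-increasing in $q$ because the cost is convex.

It remains to consider the stretch between two allowed levels, on which the offer is a single number $q$. A switch has no such stretch. For the other firms, (4.1) gives
$$\frac TQ\,\partial_qZ\le2|\varphi'(q+R)|(R'+1)-\frac A2R'.$$
On this stretch $R$ rises by at least $0.4$. The integral of the right side is therefore at most $O(\eta)+8K\Gamma-A/5<0$. Each profit is concave in the firm's own offer, so the restricted game has a pure equilibrium [22].

At this equilibrium (4.4) holds by construction, and no unit is misplaced. The deviations used for (4.8), when they use allowed levels, can be rounded into the restricted set by Proposition 1(c). Hence Proposition 5 holds, with (4.3) for allowed assignments. The proofs of Proposition 6(a) and (b) then apply, as does the proof of (c) for link firms. Only these facts were used to derive (4.10) and (4.11).

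In case (ii), $I_v=\sum_{u\to v}x_u$. By (4.10), each arc firm prefers its prescribed level by at least $0.4$. By (4.11), each switch prefers its prescribed level by at least $0.2$. In both cases, Propositions 5 and 6(a) show that every global maximizer of $V_i(q,\cdot)$ for a flexible unit lies within $o(1)$ of an allowed level. For base units and small firms, the smallest maximizer lies in $[c(q),c(q)+q/\kappa]$ by Proposition 1(b).

The inequalities for $Z$ show that $V_i(q,p)-V_i(q,p')$ is non-increasing in $q$ within each block, for $p<p'$ in the relevant ranges. The smallest maximizer is therefore non-decreasing within each block. It is non-decreasing across blocks because their ranges are ordered. It is thus a schedule that is optimal for every unit. Its rounding lies in the restricted set and loses at most $\varepsilon/2$. So the restricted equilibrium is an $\varepsilon/2$-equilibrium of the full market. Proposition 1(d) lets us round its coefficients to rationals of polynomial size.

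Finally, let $\varepsilon$ and $\tau$ tend to zero, and take a convergent subsequence of the restricted equilibria. In the limit no unit is bid below marginal cost. Small firms have strictly increasing marginal costs, flexible units are bid strictly above cost, and base units cost nothing. Proposition 2(b) shows that the limit is a pure SFE. ∎

## 5 The Complexity of Finding SFE

The input is a market with rational data and a rational $\varepsilon>0$. It includes an integer, written in unary, that bounds $T$, $\kappa$, $1/\kappa$, $\max f$, $\sum_iCap_i$ and $1/\varepsilon$. Polynomial time therefore permits polynomial dependence on all these quantities.

The output is an $\varepsilon$-equilibrium given by a finite lottery over rational linear splines for each firm. Deviations remain unrestricted. Membership in PPAD means a polynomial-time reduction of this search problem to a PPAD problem.

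We use three published results.

1. Given a directed graph, it is PPAD-hard to find $x\in[0,1]^N$ such that $x_v\le0.1$ whenever $\sum_{u\to v}x_u>0.6$, and $x_v\ge0.9$ whenever $\sum_{u\to v}x_u<0.4$. This is the threshold game of Papadimitriou and Peng [20]. Deligkas et al. [10] prove hardness for every tolerance below $1/6$.
2. Deciding whether a directed graph has a kernel is NP-complete [7]; see also [20, Theorem 3.1].
3. Consider a polynomial-time computable map of a rational polytope into itself, with a Lipschitz constant of polynomial bit length. Finding a point that it moves by at most a given amount is in PPAD [11].

**Theorem 1.** *Finding an $\varepsilon$-equilibrium is PPAD-complete. For every fixed $\delta>0$, it remains PPAD-hard on markets that satisfy $|Tf-1|\le\delta$ on $[0,T]$, have a pure SFE, and have a pure $\varepsilon$-equilibrium in linear splines of polynomial size.*

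*Proof.* Given a graph, build the market of Section 4 without monitors, and take $\varepsilon=\varepsilon_0$. All magnitudes are polynomial in $N$. The density bound holds for small $\eta$, and Proposition 8 supplies the pure equilibria.

From any $\varepsilon_0$-equilibrium we can compute $z_{uv}$, and hence $x$, by evaluating the offers at the cell boundaries. Apply Proposition 7. If $\sum_{u\to v}x_u>0.6$, then $I_v>0.55$ and $x_v=0$. If the sum is below $0.4$, then $I_v<0.45$ and $x_v=1$. Thus $x$ solves the threshold game.

For membership we represent mixed strategies by flows, as in the multilinear games of [6]. Restrict the firms to linear splines on a common price grid, with values on a common quantity grid at all knots but the last. By Proposition 1(b)–(d), grids of polynomial size contain an $\varepsilon/2$-best reply to every profile. Such a spline is a path through a layered graph whose vertices are pairs of a knot and a quantity. A lottery induces a unit flow on this graph.

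Consider the profit earned while the price lies between two consecutive knots. It depends only on the firm's own edge and on the rivals' total offers at those knots. It is an integral of a piecewise polynomial, and the joint distribution of the two totals can be computed by convolution. The last knot interval is never reached. Expected profits $\Pi_i$ are therefore multilinear in the flows, computable in polynomial time, and have polynomially bounded first and second derivatives.

Map each flow $\zeta_i$ to the projection of $\zeta_i+\nabla_i\Pi_i$ onto its flow polytope. The third result above applies to this map. If the map moves $\zeta_i$ by at most $\delta'$, the projection inequality bounds the gain from any other flow by $\delta'(\|\nabla_i\Pi_i\|+\text{diameter})$. Choose $\delta'$ so that this is at most $\varepsilon/2$. Decomposing the flows into paths gives the required lotteries. ∎

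Yu and Campos-Náñez [24] point out a practical problem: when a solver fails, its user cannot tell whether the market has no equilibrium. For equilibria in expected profit, this question is itself intractable.

**Theorem 2.** *For every fixed $\delta>0$, it is NP-hard to distinguish markets that have a pure SFE from markets that have no pure $\varepsilon$-equilibrium, even when $|Tf-1|\le\delta$ on $[0,T]$. In particular, deciding whether a pure SFE exists is NP-hard.*

*Proof.* Given a graph, add for each node $v$ a monitor $v'$ with the same predecessors. Build the market and take $\varepsilon=\varepsilon_0$. If the graph has a kernel, Proposition 8 gives a pure SFE.

Conversely, suppose that there is a pure $\varepsilon_0$-equilibrium. Proposition 7 gives $|I_v-I_{v'}|\le0.08$, so $I_v\le0.34$ or $I_v\ge0.66$. Hence $x_v\in\{0,1\}$ at every original node. The integer $\sum_{u\to v}x_u$ is within $0.04$ of $I_v$, so it is zero exactly when $x_v=1$. Thus $x$ is a kernel. The last statement follows from Proposition 2(a). ∎

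## 6 Examples

In both examples the density is as close to uniform as we wish, and demand ranges from zero to beyond total capacity.

**Example 1.** Let $G$ be a directed triangle, which has no kernel. Without monitors, its market has a pure SFE by Proposition 8. Now add a monitor for each node, as in Theorem 2. The resulting market has no pure $\varepsilon_0$-equilibrium. Refining a spline mesh cannot bring the largest gain from deviation below $\varepsilon_0$, although mixed approximate equilibria exist at every accuracy.

**Example 2.** Let $G$ consist of $j$ disjoint cycles of length two, with no monitors. It has $2^j$ kernels, and Proposition 8 gives a pure SFE for each. Two different kernels place the swing blocks of some arc at different levels. Prices between these levels occur with positive probability, so the equilibria dispatch the firms differently. The market has polynomially many firms in $j$ and at least $2^j$ distinct equilibrium outcomes. In each of them, all capacities bind at the highest shocks. Binding capacities and a wide range of demand therefore do not make the weak SFE unique.

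## 7 Conclusions

A single uniform-price market with linear demand can encode the Nash equilibrium problem. Unless every PPAD problem can be solved in polynomial time, no general method finds approximate supply function equilibria in time polynomial in the size of the market, the magnitude of its data and the inverse accuracy. This is so even when a pure SFE exists and splines of polynomial size suffice to represent an approximate equilibrium. Deciding whether a pure SFE exists is NP-hard.

Our markets have many firms, and their densities have small but steep oscillations. The accuracy required is inverse polynomial with a large exponent. We have not determined the complexity for a fixed number of firms, or for exactly uniform or log-concave shocks. The results also leave room for efficient methods that seek only strong equilibria.
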